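# Short Proofs of Privacy and Optimality for Identifying Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensitive privacy is a relaxation of differential privacy designed for outlier analysis. The main result of Asif, Vaidya, and Papakonstantinou is a construction that turns any acceptable lower bound on the minimum discrepant distance into a sensitively private mechanism, and that is Pareto optimal when the bound is exact. We reprove this result at full strength, with one displayed chain of inequalities for privacy and one for optimality. The privacy argument compares differences of probabilities, which settles both outputs at once. The optimality argument is a single application of group privacy. We also derive the guarantees for $(\beta,r)$-anomalies from the definitions.

**Index Terms**—sensitive privacy, differential privacy, anomaly identification, Pareto optimality, group privacy

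## 1 Introduction

Whether a record is an outlier depends on the records around it. Even a yes/no answer about one record can therefore reveal information about other people. Sensitive privacy (SP) [1], [2] limits this disclosure by imposing the constraints of differential privacy (DP) [3] for the records that are normal or nearly so.

The main result of Asif, Vaidya, and Papakonstantinou [1, Theorems 2 and 3] concerns a mechanism that flips the true answer with probability exponentially small in a score $\lambda$. The score is a lower bound on the distance to a database with the opposite answer. The mechanism is private if the score is at least 1 and Lipschitz continuous. It is Pareto optimal if the score equals that distance.

We ask: *How much of the known analysis does this result need?* Two facts suffice. First, when a binary mechanism moves from one database to another, both of its output probabilities change by the same absolute amount. Second, with the exact score, the error of the mechanism equals the lower bound that group privacy derives from its own worst-case accuracy guarantee.

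In this article, we:

- Prove privacy for every real or infinite score and every Lipschitz constant $\alpha\ge1$ (Theorem 1).
- Prove Pareto optimality directly (Theorem 2).
- Deduce the DP and $(\beta,r)$-anomaly guarantees [1, Corollary 1 and Theorems 4 and 5], including the facts that [1] imports from [2] for this purpose.

The construction and the results are due to earlier authors. Our contribution is the proofs, none of which relies on a cited result.

## 2 Related Work

We review the closest arguments known to us and identify the steps that can be removed.

*Sensitive privacy* was introduced in [2]. We compare with the extended version [1]. Its privacy proof treats infinite scores separately and bounds the likelihood ratio of each output in turn. The correct output requires a chain of seven exponential inequalities. Its optimality proof is by contradiction: it carries a strict improvement to a boundary database, passes to the complementary event, crosses a boundary edge, and takes complements again. Our proofs need neither that chain nor the intermediate database.

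*Randomized graph colorings* lead to the same mechanism when the score is exact. D'Oliveira, Médard, and Sadeghi [4, Corollary 2] obtain it as the optimal balanced mechanism by mapping the graph to a path, solving recurrences there, and pulling the solution back. They also observe that the constraint on the wrong output is the binding one when the error is at most $1/2$ [4, Corollary 1 and Lemma 4]. The same fact underlies our Theorem 1.

*Optimal extension theorems* generalize [4] to nonuniform boundary conditions [5], [6] and to more outputs [7]. They identify an extremal one-step map and iterate it along paths. These theorems address more general optimization problems than ours, but they concern optimal mechanisms, whereas Theorem 1 must also cover inexact scores. We use no reduction to a path graph, extremal map, or recurrence.

*Group privacy lower bounds* are standard. Accuracy on one database forces probability mass onto the same answer on other databases, as in Hardt and Talwar [8]. The closest use is by Asi and Duchi [9, Proposition 2.1], who show in this way that the inverse sensitivity mechanism is nearly optimal among unbiased mechanisms. We borrow this idea. Our observation is that, when started from the accuracy of randomized response [10], it gives exactly the error of the mechanism in [1].

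## 3 Preliminaries

The definitions are those of [1], except that we write $\infty$ for the symbol $\perp$ and set $e^{-\infty}=0$.

### Databases and anomalies

Let $\mathcal X$ be a finite set of record values. A database is a histogram $x\in\mathcal D=\mathbb N^{\mathcal X}$. An anomaly model specifies which values are anomalous with respect to which databases. A value $j$ is *normal* in $x$ if $x_j\ge1$ and $j$ is not anomalous with respect to $x$.

Throughout, we fix an anomaly model and a record $i$. The *anomaly identification query* (AIQ) is the function $g:\mathcal D\to\{0,1\}$ that equals 1 exactly when $x_i\ge1$ and $i$ is anomalous with respect to $x$.

### Privacy

The DP neighborhood graph $\mathbb G$ joins $x$ and $y$ when $\|x-y\|_1=1$. For an integer $k\ge1$, a value $j$ is *$k$-sensitive* for $x$ if it is normal in some $y$ with $\|x-y\|_1\le k$. The *$k$-sensitive neighborhood graph* $G_S$ keeps an edge $\{x,y\}$ of $\mathbb G$ when the value in which $x$ and $y$ differ is $k$-sensitive for at least one of them.

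**Definition 1** (privacy). *A mechanism $M$ with outputs in $\{0,1\}$ is $\varepsilon$-private on a graph $G$ over $\mathcal D$ if*

$$\mathrm P(M(x)=b)\le e^{\varepsilon}\,\mathrm P(M(y)=b)$$

*for all neighbors $x,y$ and both outputs $b$. It is $(\varepsilon,k)$-SP if this holds for $G=G_S$, and $\varepsilon$-DP if it holds for $G=\mathbb G$.*

The other two events, $\emptyset$ and $\{0,1\}$, impose no constraint. We call $\mathrm P(M(x)=g(x))$ the *accuracy* of $M$ on $x$.

**Definition 2** (Pareto optimality). *An $\varepsilon$-private mechanism on $G$ is Pareto optimal if no $\varepsilon$-private mechanism on $G$ is at least as accurate on every database and more accurate on some database.*

*Remark:* This is the notion used in the proof of [1, Theorem 3]. The definition preceding that theorem, read literally, asks for a mechanism that matches every competitor on every database. That is impossible as soon as $g$ changes along an edge, because both constant mechanisms are private. Theorem 2 shows that the literal statement does hold against all competitors that are always at least as accurate as randomized response.

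### Minimum discrepant distance

Let $d_G$ be the shortest path distance in $G$. It is $\infty$ between different components, and the distance to the empty set is also $\infty$.

**Definition 3** (mdd-function and acceptable lower bounds). *The minimum discrepant distance (mdd) of $x$ is*

$$\Delta_G(x)=d_G\big(x,\{z:g(z)\ne g(x)\}\big).$$

*For $\alpha\ge1$, a function $\lambda:\mathcal D\to[1,\infty]$ is an $\alpha$-acceptable lower bound on $\Delta_G$ if $\lambda\le\Delta_G$ and $\lambda$ is $\alpha$-Lipschitz, that is, $\lambda(x)\le\lambda(y)+\alpha$ for all neighbors $x,y$.*

In particular, two neighbors have either both scores finite or both infinite, as required in [1].

## 4 SP Mechanism Construction for AIQ

In this section $G$ is any graph over $\mathcal D$, possibly disconnected. Taking $G=G_S$ in Theorems 1 and 2 gives Theorems 2 and 3 of [1] for every $k$ and every anomaly model.

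For $\varepsilon>0$, let $\kappa=e^\varepsilon/(1+e^\varepsilon)$, the accuracy of randomized response.

**Construction 1** ([1]). $U_\lambda$

1) Input $x\in\mathcal D$.
2) Set $t(x)=\kappa e^{-\varepsilon\lambda(x)}$.
3) Return $1-g(x)$ with probability $t(x)$, and $g(x)$ otherwise.

Since $\lambda\ge1$, every database satisfies

$$t(x)\le\kappa e^{-\varepsilon}=1-\kappa<\tfrac12. \tag{1}$$

### 4.1 Privacy via a lower bound on mdd

**Theorem 1** ($U_\lambda$ is private). *Fix $\varepsilon>0$, $\alpha\ge1$, and an $\alpha$-acceptable lower bound $\lambda$ on $\Delta_G$. Then $U_\lambda$ is $\varepsilon\alpha$-private on $G$, and for every $x$,*

$$\mathrm P(U_\lambda(x)\ne g(x))=e^{-\varepsilon(\lambda(x)-1)}/(1+e^\varepsilon).$$

*Proof.* The error formula is the definition of $t(x)$. Let $x,y$ be neighbors, named so that $t(x)\le t(y)$.

If $g(x)\neq g(y)$, then $\Delta_G=1$ and hence $\lambda=1$ at both databases. All four output probabilities are then $\kappa$ or $\kappa e^{-\varepsilon}$, so they are within a factor $e^\varepsilon\le e^{\varepsilon\alpha}$ of one another.

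If $g(x)=g(y)$, the Lipschitz condition gives, for either output $b$,

$$\big|\mathrm P(U_\lambda(x)=b)-\mathrm P(U_\lambda(y)=b)\big|=t(y)-t(x)\le(e^{\varepsilon\alpha}-1)\,t(x).$$

Both probabilities on the left are at least $t(x)$, because $t(x)\le t(y)<\frac12$. So the larger is at most $e^{\varepsilon\alpha}$ times the smaller. □

### 4.2 Optimality via the exact mdd

**Theorem 2** ($U_{\Delta_G}$ is optimal). *Fix $\varepsilon>0$. Then $U_{\Delta_G}$ is $\varepsilon$-private on $G$ and Pareto optimal. Moreover, on every database it is at least as accurate as any $\varepsilon$-private mechanism $M$ on $G$ whose accuracy is everywhere at least $\kappa$.*

*Proof.* Privacy follows from Theorem 1 and Lemma 1 below.

Fix such an $M$ and a database $x$. If $\Delta_G(x)=\infty$, then $U_{\Delta_G}$ never errs on $x$. Otherwise, let $z$ be a nearest database with $g(z)\ne g(x)$. Applying Definition 1 along a shortest path from $x$ to $z$ gives

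$$\mathrm P(M(x)=g(z))\ \ge\ e^{-\varepsilon\Delta_G(x)}\,\mathrm P(M(z)=g(z))\ \ge\ \kappa e^{-\varepsilon\Delta_G(x)}.$$

The left side is the error of $M$ on $x$, and the right side is the error of $U_{\Delta_G}$ on $x$.

By (1), any $\varepsilon$-private mechanism that is everywhere at least as accurate as $U_{\Delta_G}$ is such an $M$. It is therefore nowhere more accurate. □

**Lemma 1.** *$\Delta_G$ is a 1-acceptable lower bound on itself.*

*Proof.* We have $\Delta_G\ge1$ by definition. Also, $\Delta_G(x)=\max_{b\in\{0,1\}}d_G(x,g^{-1}(b))$, since the term with $b=g(x)$ is zero. The distance to a fixed set is 1-Lipschitz by the triangle inequality, and so is the maximum of two such distances. □

This completes the proof of the main result. Taking $G=\mathbb G$ gives its DP version.

**Corollary 1.** *If $\lambda$ is an $\alpha$-acceptable lower bound on $\Delta_{\mathbb G}$, then $U_\lambda$ is $\varepsilon\alpha$-DP. The mechanism $U_{\Delta_{\mathbb G}}$ is Pareto optimal $\varepsilon$-DP.*

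## 5 Mechanisms for $(\beta,r)$-Anomalies

We now recover the two applications in [1]. Fix an integer $\beta\ge1$, a radius $r\ge0$, and a metric on $\mathcal X$. Let $B_x(i,r)$ count the records of $x$ within distance $r$ of $i$. A record $i$ present in $x$ is a *$(\beta,r)$-anomaly* if $B_x(i,r)\le\beta$. Write

$$a=a(x)=x_i,\qquad s=s(x)=\beta+1-B_x(i,r).$$

Then $g(x)=1$ exactly when $a\ge1$ and $s\ge1$, and $i$ is normal exactly when $a\ge1$ and $s\le0$.

One score serves both applications. For $k\in\{1,2,\dots\}\cup\{\infty\}$ and $u_+=\max(u,0)$, let

$$\lambda_k(x)=\max\Big\{1,\ \min\big(s,\ a+(s-k)_+\big),\ 1-s+2\cdot\mathbf 1[a=0]\Big\}. \tag{2}$$

Its values are as follows.

| Row | Condition | $\lambda_k(x)$ |
|---|---|---|
| 1 | $a\ge1,\ s\ge1$ | $\min(s,\ a+(s-k)_+)$ |
| 2 | $a\ge1,\ s\le0$ | $1-s$ |
| 3 | $a=0,\ s\ge2$ | $\max(1,\ s-k)$ |
| 4 | $a=0,\ s\le1$ | $3-s$ |

For $s\le k$, the rows read $\min(a,s)$, $1-s$, $1$, and $3-s$. For $s>k$, only rows 1 and 3 occur, and both equal $s+\min(0,a-k)$. Thus $\lambda_\infty$ is the function in [1, Eq. (4)], and for finite $k$, $\lambda_k$ is the function in [1, Eq. (5)].

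### 5.1 Optimal DP mechanism

**Theorem 3** ([1, Theorem 4]). *For the $(\beta,r)$-AIQ, $\Delta_{\mathbb G}=\lambda_\infty$. Hence $U_{\lambda_\infty}$ is Pareto optimal $\varepsilon$-DP for every $\varepsilon>0$.*

*Proof.* Lemma 2 below gives $\lambda_\infty\le\Delta_{\mathbb G}$. Conversely, $\lambda_\infty(x)$ changes suffice to flip $g$:

- In row 1, delete all $a$ copies of $i$ or add $s$ copies, whichever is fewer.
- In row 2, delete $1-s$ records within distance $r$ of $i$ while keeping a copy of $i$. This is possible because $\beta\ge1$ such records remain.
- In row 3, add $i$.
- In row 4, add $i$ and then delete $2-s$ records as in row 2.

Now apply Corollary 1. □

### 5.2 SP mechanism

**Theorem 4** ([1, Theorem 5]). *Fix $\varepsilon>0$ and an integer $k\ge1$. For the $(\beta,r)$-AIQ, $U_{\lambda_k}$ is $(\varepsilon,k)$-SP. If $i$ is not $k$-sensitive for $x$, then*

$$\mathrm P(U_{\lambda_k}(x)\ne g(x))\le e^{-\varepsilon|\beta+1-k-B_x(i,r)|}.$$

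*Proof.* Privacy follows from Theorem 1 and Lemma 2. If $s\le k$, adding $k$ copies of $i$ makes $i$ normal. So when $i$ is not $k$-sensitive, we have $s>k$, and (2) gives $\lambda_k(x)\ge s-k$. Hence $t(x)\le e^{-\varepsilon(s-k)}$, which is the stated bound. □

**Lemma 2.** *Let $G=G_S$ if $k$ is finite, and $G=\mathbb G$ if $k=\infty$. Then $\lambda_k$ is a 1-acceptable lower bound on $\Delta_G$.*

*Proof.* By (2), $\lambda_k\ge1$. Adding a record changes $(a,s)$ by $(0,0)$, $(0,-1)$, or $(1,-1)$. Thus $a$ rises by 0 or 1 while $(s-k)_+$ falls by 0 or 1, and the second entry of (2) changes by at most 1. The third entry changes by $0$, $1$, or $1-2=-1$. So $\lambda_k$ is 1-Lipschitz.

Next, we show that $\lambda_k=1$ at both ends of any edge $\{x,y\}$ of $G$ with $g(x)=1$ and $g(y)=0$.

If $y$ is $x$ with a record added, then $s(x)=1$, $s(y)=0$, and $a(y)\ge1$. Rows 1 and 2 give the claim.

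If $y$ is $x$ with a record removed, that record is the only copy of $i$. So $a(x)=1$, $a(y)=0$, and $s(y)=s(x)+1\ge2$. We also have $s(x)\le k$. Indeed, for finite $k$ the edge lies in $G_S$, so $x$ or $y$ is within $k$ changes of a database with $s\le0$, and $s(x)<s(y)$. Rows 1 and 3 now give the claim.

Finally, suppose $\Delta_G(w)$ is finite. A shortest path from $w$ to the opposite answer reaches an end of such an edge after $\Delta_G(w)-1$ steps. The Lipschitz condition then gives $\lambda_k(w)\le\Delta_G(w)$. □

## 6 Conclusion

We have given short, self-contained proofs that the construction of Asif, Vaidya, and Papakonstantinou is private for every acceptable score and Pareto optimal for the exact one. Both proofs start by writing the error as $\kappa e^{-\varepsilon\lambda}$. Privacy follows by comparing the common change in the output probabilities with the smallest of them. Optimality follows because, for the exact score, this expression is the group privacy bound itself. Neither proof uses the anomaly model, so both apply to any Boolean query on any neighborhood graph.
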